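# Base polytopes of series–parallel posets: Face lattices and a lower bound theorem for forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The base polytope $B(P,g)$ of a poset $P$ and a strictly supermodular function $g$ has one vertex for each linear extension of $P$. If $P$ is an antichain, its face lattice does not depend on $g$. We ask what happens for other posets. For forests we prove that $B(P,g)$ has, in every dimension, at least as many faces as the permutahedron of $P$. For disconnected series–parallel posets other than a pair of two-element chains, we determine explicitly all strictly supermodular $g$ for which the two polytopes have the same faces. These are also exactly the strictly supermodular functions for which every linear objective admits a priority rule of Sidney's type. The class contains the strictly supermodular compatible functions of Schrader, Schulz and Wambach, and is in general much larger. We give a complete linear description and a greedy algorithm for the whole class.

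*Keywords:* Polyhedral combinatorics; Base polytopes; Series–parallel posets; Face numbers; Supermodular functions; Priority rules

## 1. Introduction

By the work of Edmonds [1] and Shapley [2], the base polytopes of all strictly supermodular functions on a finite set look alike. Their vertices correspond to the permutations, their faces correspond to the chains of subsets, and linear functions are minimized over them by sorting. Each is a combinatorial copy of the permutahedron.

Schrader, Schulz and Wambach [3] carried base polytopes over to posets. Their polytope $B(P,g)$ keeps only those vertices which belong to linear extensions of $P$. Its prototype is the permutahedron of $P$, which was described for series–parallel posets by von Arnim, Faigle and Schrader [4] and by Queyranne and Wang [5] (see also [6]). In [3], this description and Sidney's algorithm [7] are extended to supermodular functions which satisfy a system of linear equations, called compatibility.

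Without such a condition, the face lattice depends on $g$. If $P$ has four elements and a single relation, the permutahedron has nine facets, while $g(I)=|I|^3$ gives eleven. This raises two questions which do not seem to have been considered. Is the permutahedron the simplest base polytope of its poset? And which functions share its face lattice? We study both for strictly supermodular $g$, so that the number of vertices is fixed.

For forests we answer the first question by a lower bound theorem. No such base polytope has fewer faces of any dimension than the permutahedron. Moreover, equality in a single dimension, from edges up to facets, forces the face lattices to agree.

The second question reduces to disconnected posets, since series compositions give Cartesian products [3, Proposition 2]. We answer it for all series–parallel posets. For a pair of two-element chains, every $g$ gives the same face lattice. In all other disconnected cases, the face lattice is that of the permutahedron if and only if $g$ is *weakly compatible*. Such functions are obtained by substituting multi-affine polynomials into each other along the decomposition tree of $P$.

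The same class is the exact range of priority rules. Lawler [8] and Monma and Sidney [9] showed that a priority function on strings suffices for sequencing under series–parallel constraints, and many objectives with this property are known [10]. In the converse direction, Rothkopf and Smith [11] showed that, for costs depending on the delay of a job, priority indices exist essentially only in the linear and the exponential case. Our converse concerns a fixed poset and arbitrary strictly supermodular set functions, and it finds many more solutions. The extension of Sidney's theory by Fokkink, Lidbetter and Végh [12] treats a different objective, which is not linear optimization over $B(P,g)$.

Section 2 introduces weak compatibility, and Section 3 collects facts on faces which hold for all posets. In Section 4 we list the weakly compatible functions and describe their base polytopes. Section 5 treats optimization and proves the characterization. Section 6 contains the lower bound theorem, and Section 7 gives examples and open questions.

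## 2. Notations and definitions

Let $P$ be a poset with $n$ elements, $\mathscr I(P)$ its lattice of ideals and $\mathscr L(P)$ its set of linear extensions. A *filter* is the complement of an ideal. We write $I+e$ and $I-e$ for adding and removing an element, and $x(S)=\sum_{e\in S}x_e$.

Throughout, $g:\mathscr I(P)\to\mathbb R$ satisfies $g(\emptyset)=0$ and is *strictly supermodular*, i.e., $g(I\cup J)+g(I\cap J)>g(I)+g(J)$ whenever neither of $I,J$ contains the other. The *incidence vector* $x(L)$ of $L=e_1\dots e_n\in\mathscr L(P)$ has the entries $x_{e_i}=g(\{e_1,\dots,e_i\})-g(\{e_1,\dots,e_{i-1}\})$, and

$$B(P,g)=\operatorname{conv}\{x(L): L\in\mathscr L(P)\}.$$

The *permutahedron* $\operatorname{perm}(P)$ is the case $g(I)=\frac12|I|(|I|+1)$. A linear extension is *optimal* for $c\in\mathbb R^P$ if it minimizes $cx(L)$. Reversing the order and replacing $g$ by $S\mapsto g(P\setminus S)-g(P)$ turns $B(P,g)$ into $-B(P,g)$. We refer to this as *duality*.

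A set $C\subseteq P$ is *convex* if it forms an interval of some linear extension. A *context* of $C$ is an ideal $K$ disjoint from $C$ such that $K\cup C$ is an ideal. It defines the strictly supermodular function

$$g_K(S)=g(K\cup S)-g(K),\qquad S\in\mathscr I(C).$$

We call $B(C,g_K)$ a *minor* of $B(P,g)$.

Connectivity refers to the comparability graph. A *string* is a nonempty connected interval of a linear extension, taken with its ordering. If $E,F$ are strings and both $L=L_IEFL_J$ and $L'=L_IFEL_J$ are linear extensions, then $L'$ arises from $L$ by an *interchange*. The vector $x(L')-x(L)$ vanishes outside $E\cup F$. Its entries sum to $\Gamma$ on $E$ and to $-\Gamma$ on $F$, where

$$\Gamma=g(I\cup E\cup F)-g(I\cup E)-g(I\cup F)+g(I)>0. \tag{1}$$

In particular, replacing two adjacent elements $ef$ by $fe$ changes $cx$ by $\Gamma(c_e-c_f)$.

A poset is *series–parallel* if it is built from singletons by disjoint unions $\|$ and ordinal sums $\oplus$. Such a poset is *series-prime* if it is a singleton or disconnected. Its *decomposition tree* has root $P$, and the singletons are the leaves. A disconnected node is a *parallel node*, and its children are its components. A connected node with at least two elements is a *series node*, and its children are its series-prime summands.

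An element outside a node $Q$ is below all of $Q$, above all of $Q$, or incomparable to all of $Q$. Let $D(Q)$ be the set of elements of the first kind and $U(Q)$ the set of those of the last kind. The contexts of $Q$ are the sets $D(Q)\cup J$ with $J\in\mathscr I(U(Q))$.

Now let $P$ be series–parallel and disconnected. We call $g$ *weakly compatible* if, for every series node $Q$, the functions $g_K$ belonging to the contexts of $Q$ lie on a line in $\mathbb R^{\mathscr I(Q)}$. Equivalently, the functions

$$\tau_{K,e}=g_{K+e}-g_K\qquad (K\text{ and }K+e\text{ contexts of }Q)$$

are all proportional. They are strictly increasing, and at least one exists because $U(Q)\neq\emptyset$. With $h_Q=g_{D(Q)}$ we can then write

$$g_K=h_Q+s_K\,t_Q, \tag{2}$$

where $s_K\in\mathbb R$ and $t_Q$ is strictly increasing with $t_Q(\emptyset)=0$ and $t_Q(Q)=1$. We call $t_Q$ the *clock* of $Q$. For leaves, (2) holds trivially.

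A *cut* of a series node is a decomposition $Q=Q'\oplus Q''$ into nonempty parts. A *pair* $(A,B)$ at this cut consists of a nonempty filter $A$ of $Q'$ and a nonempty ideal $B$ of $Q''$. Every connected convex set $X$ with $|X|\ge2$ is the union of a pair: take the smallest node containing $X$ and a cut which splits $X$. A function $\tau$ on $\mathscr I(Q)$ assigns to a pair the numbers

$$\alpha=\tau(Q')-\tau(Q'\setminus A),\qquad \beta=\tau(Q'\cup B)-\tau(Q'). \tag{3}$$

**Lemma 1.** *Let $\tau,\tau'$ be strictly increasing functions on $\mathscr I(Q)$ which vanish at $\emptyset$. If they give the same ratio $\beta/\alpha$ for every pair at one fixed cut, they are proportional.*

**Proof.** Scale them so that $\tau(Q')=\tau'(Q')$. The pairs $(Q',B)$ show that they agree on all ideals containing $Q'$. The pairs $(A,Q'')$ then show that they agree on all ideals contained in $Q'$. There are no other ideals. □

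Compatibility in the sense of [3] requires $|A|[g(I\cup A\cup B)-g(I\cup A)]-|B|[g(I\cup A)-g(I)]$ to be independent of the context $I$ of a convex set $A\oplus B$. Then each $\tau_{K,e}$ has $\beta/\alpha=|B|/|A|$. By Lemma 1, compatible functions are weakly compatible with clocks $|S|/|Q|$. In the same way, the $w$-compatible functions of [3] have clocks $w(S)/w(Q)$.

## 3. Faces of base polytopes

In this section $P$ is arbitrary. The first lemma is essentially contained in [3].

**Lemma 2.** *For every ideal $I$, the vector $x=x(L)$ satisfies $x(I)\ge g(I)$, with equality if and only if $L$ starts with $I$. The vectors $x(L)$ are distinct vertices of $B(P,g)$, and every minor is affinely isomorphic to a face. If $P$ is disconnected, then $\dim B(P,g)=n-1$.*

**Proof.** If $L$ does not start with $I$, some $f\in I$ directly follows some $e\notin I$. Interchanging them decreases $x(I)$, and repeating this leads to an extension which starts with $I$. This proves the first claim. Hence prescribing initial segments defines faces, which gives the second claim.

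Two incomparable elements are adjacent in some linear extension, so the difference of their unit vectors is parallel to $B(P,g)$. If $P$ is disconnected, these differences span the hyperplane $x(P)=0$. □

From now on we regard faces as subsets of $\mathscr L(P)$. It thus makes sense to say that two base polytopes of $P$ have the *same faces*.

The next lemma adapts an exchange argument familiar from sequencing on trees [13].

**Lemma 3.** *Let $L$ be optimal for $c$, and let $R$ be a maximal interval of $L$ consisting of elements of maximum weight. If an element $p$ directly precedes $R$, then $p$ is below all of $R$. Dually, an element which directly follows a maximal interval of elements of minimum weight is above all of that interval.*

**Proof.** Otherwise some minimal element $b$ of $R$ is not above $p$. Moving $b$ to the front of $R$ does not change $cx$, because $c$ is constant on $R$. Interchanging $p$ and $b$ then decreases $cx$. □

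A *flag* of a $d$-polytope is a chain $G_0\subset\dots\subset G_{d-1}$ of nonempty proper faces, so that $\dim G_i=i$. Two flags are *adjacent* if they differ in one face. We use the standard facts that a flag with one face deleted lies in exactly two flags, and that the adjacency graph of the flags is connected. Part (i) of the following lemma is folklore (cf. [14]). Part (ii) is the usual mod 2 degree argument.

**Lemma 4.** *Let $\Sigma$ and $\Pi$ be $d$-polytopes, $d\ge1$, whose vertex sets are identified. For a face $G$ of $\Sigma$, let $\overline G$ be the smallest face of $\Pi$ containing its vertices.*

(i) *If every facet of $\Pi$ is a face of $\Sigma$, then $\Sigma$ and $\Pi$ have the same faces.*

(ii) *Suppose that $\overline G$ is proper whenever $G$ is proper, and that $\Sigma$ and $\Pi$ have a common flag. Then every flag of $\Pi$ has the form $\overline{G_0}\subset\dots\subset\overline{G_{d-1}}$ for some flag $G_0\subset\dots\subset G_{d-1}$ of $\Sigma$.*

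**Proof.** (i) Taking intersections, we see that every face of $\Pi$ is a face of $\Sigma$. So every flag of $\Pi$ is a flag of $\Sigma$. It has exactly $d$ neighbours in either polytope, and hence the same neighbours in both. By connectivity, every flag of $\Sigma$ is a flag of $\Pi$.

(ii) Let $\mathcal H,\mathcal H'$ be adjacent flags of $\Pi$, and let $\sigma$ consist of their $d-1$ common faces. Call a chain of $d-1$ faces of $\Sigma$ *marked* if $G\mapsto\overline G$ maps it onto $\sigma$. Each marked chain lies in two flags of $\Sigma$.

Consider a flag containing a marked chain. If its remaining face is mapped into $\sigma$, it contains exactly two marked chains. Otherwise it contains exactly one, and it is mapped onto $\mathcal H$ or $\mathcal H'$. Counting incidences shows that the numbers of flags mapped onto $\mathcal H$ and onto $\mathcal H'$ have the same parity. By connectivity, this parity is the same for all flags of $\Pi$.

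Let $H_0\subset\dots\subset H_{d-1}$ be the common flag. If $\overline{G_i}=H_i$, then $G_i\subseteq H_i$ are $i$-dimensional faces of $\Sigma$, so $G_i=H_i$. Thus the common flag has exactly one preimage, and the parity is odd. □

## 4. Base polytopes of weakly compatible functions

In this section and the next, $P$ is series–parallel and disconnected. We first list all weakly compatible functions.

A polynomial is *multi-affine* if it has degree at most one in each variable. A *clock system* assigns to each node $Q\neq P$ a function $t_Q(I)$, depending only on $I\cap Q$, by the following rules.

- For a leaf, $t_Q(I)=|I\cap Q|$.
- For a series node, $t_Q$ is a convex combination, with positive coefficients, of the functions of its children.
- For a parallel node $N$ with children $Q_1,\dots,Q_k$, we have $t_N=q_N(t_{Q_1},\dots,t_{Q_k})$. Here $q_N$ is multi-affine and strictly increasing on $\{0,1\}^k$, with $q_N(\mathbf 0)=0$ and $q_N(\mathbf 1)=1$.

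Each $t_Q$ is strictly increasing on $\mathscr I(Q)$. The interpolation step in the next proof is the one which yields multilinear utility functions [15].

**Proposition 5.** *A strictly supermodular function $g$ is weakly compatible if and only if*

$$g(I)=m(I)+\sum_N p_N\big(t_{Q_1}(I),\dots,t_{Q_k}(I)\big) \tag{4}$$

*for a clock system, a vector $m\in\mathbb R^P$ and multi-affine polynomials $p_N$. The sum runs over the parallel nodes $N$, and $Q_1,\dots,Q_k$ are the children of $N$. Every clock system occurs for some strictly supermodular $g$.*

**Proof.** Assume (4). Let $Q$ be a series node with context $K$, and put $I=K\cup S$. The terms with $N\subset Q$ depend only on $S$, and those with $N\cap Q=\emptyset$ depend only on $K$. The terms with $N\supset Q$ are affine functions of $t_Q(S)$ whose coefficients depend on $K$. So the functions $g_K$ lie on a line.

Conversely, assume (2). Let $K$ be a context of a parallel node $N$, and write $S_i=S\cap Q_i$ for $S\in\mathscr I(N)$. If all $S_j$ with $j\neq i$ are fixed, then $g_K(S)-\sum_jh_{Q_j}(S_j)$ is an affine function of $t_{Q_i}(S_i)$. We interpolate between $S_i=\emptyset$ and $S_i=Q_i$, in one coordinate after the other, and obtain

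$$g_K=\sum_jh_{Q_j}+p_{N,K}(t_{Q_1},\dots,t_{Q_k}) \tag{5}$$

with $p_{N,K}$ multi-affine.

Let $N$ be a child of a series node $Q$. The clock $t_Q$ is proportional to a difference $g_{K+e}-g_K$. Adding the children of $Q$ below $N$ to $K$ and to $K+e$ gives two contexts of $N$. Hence the increase of $t_Q$ along $N$ is proportional to a difference of two functions (5). It is therefore a multi-affine function of $t_{Q_1},\dots,t_{Q_k}$, and it is strictly increasing. So the clocks extend to a clock system.

Put $h_N=g_{D(N)}$ for parallel nodes as well. For a series node, $h_Q$ is the sum of the functions $h$ of its children. Together with (5) for $K=D(N)$, this expands $g=h_P$ into the form (4).

Finally, given a clock system, take $p_N(y)=M_N\sum_{i<j}y_iy_j$ with $M_N>0$. It suffices to make (1) positive for single elements $e,f$. Let $N$ be the smallest node containing both. Only $N$ and its ancestors contribute to (1), and $N$ contributes a positive multiple of $M_N$. So we may choose the $M_N$ large enough, from the root downwards. □

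Let $g$ be weakly compatible and let $(A,B)$ be a pair at a cut $Q=Q'\oplus Q''$. Define $\alpha,\beta$ by (3) with $\tau=t_Q$. The *convex set constraint* of the pair is

$$\alpha\,x(B)-\beta\,x(A)\ \ge\ \alpha[h_Q(Q'\cup B)-h_Q(Q')]-\beta[h_Q(Q')-h_Q(Q'\setminus A)]. \tag{6}$$

Its validity is shown along the lines of [3, Theorem 8].

**Lemma 6.** *Let $g$ be weakly compatible. Then $x(L)$ satisfies* (6), *with equality if and only if $A\cup B$ is an interval of $L$.*

**Proof.** Let $J$ be the initial segment of $L$ which ends with the last element of $Q'$. Then $K=J\setminus Q$ is a context of $Q$, and $J\cup B$ and $J\setminus A$ are ideals. Lemma 2, applied to the minors on $P\setminus J$ and on $J$, gives

$$x(B)\ge g_K(Q'\cup B)-g_K(Q'),\qquad x(A)\le g_K(Q')-g_K(Q'\setminus A).$$

We multiply by $\alpha$ and $-\beta$, add, and insert (2). The terms with $s_K$ cancel, and (6) remains. Equality holds if and only if $J$ ends with $A$ and is directly followed by $B$. This says that $A\cup B$ is an interval. □

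We use the following result of [4,5], in the form given by [3, Theorem 8]. The polytope $\operatorname{perm}(P)$ is defined by its equation for $x(P)$, the ideal inequalities of Lemma 2, and

$$|A|x(B)-|B|x(A)\ge\tfrac12|A||B|(|A|+|B|)$$

for all convex sets $A\oplus B$ with $A,B$ series-prime. Up to scaling, these last inequalities are instances of (6).

**Theorem 7.** *Let $P$ be series–parallel and disconnected, and let $g$ be strictly supermodular and weakly compatible. Then $B(P,g)$ and $\operatorname{perm}(P)$ have the same faces. Moreover, $B(P,g)$ is defined by $x(P)=g(P)$, the inequalities $x(I)\ge g(I)$ for all ideals $I$, and the inequalities* (6) *for all pairs with $A,B$ series-prime.*

**Proof.** By the quoted result and Lemmas 2 and 6, a facet of $\operatorname{perm}(P)$ consists either of the extensions starting with a given ideal, or of those having a given set $A\cup B$ as an interval. By the same lemmas, the corresponding inequality for $g$ defines exactly this set as a face of $B(P,g)$. Both polytopes have dimension $n-1$, so Lemma 4(i) applies. In particular, $B(P,g)$ has no further facets. □

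## 5. Optimization

A *priority function* for $c$ is a real function $\rho$ on strings such that, for every interchange of $L=L_IEFL_J$ into $L'=L_IFEL_J$,

$$cx(L)\le cx(L')\iff\rho(E)\ge\rho(F).$$

This is the interchange property of [9], required only for connected sequences. We make no assumption on how $\rho$ depends on $c$.

**Proposition 8.** *If $g$ is weakly compatible, every $c$ has a priority function.*

**Proof.** For a single element put $\rho(e)=c_e$. For a string $E=e_1\dots e_k$ with $k\ge2$, let $Q$ be the smallest node containing $E$, and let $Q'\oplus Q''$ be a cut which splits $E$. Whenever $E$ is an interval, the elements of $Q$ preceding it form the set $S_0=Q'\setminus E$. Put $S_i=S_{i-1}+e_i$ and

$$\rho(E)=\sum_{i=1}^k c_{e_i}\,\frac{t_Q(S_i)-t_Q(S_{i-1})}{t_Q(S_k)-t_Q(S_0)}. \tag{7}$$

If $E$ is interchanged with $F$, then $F\subseteq U(Q)$, so only the context of $Q$ changes. By (2), the entries of $x(L')-x(L)$ on $E$ are proportional to the fractions in (7), and they sum to $\Gamma$. The same argument applies to $F$. Hence $cx(L')-cx(L)=\Gamma\,(\rho(E)-\rho(F))$. □

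For compatible $g$, (7) is Sidney's ratio $c(E)/|E|$. Given a priority function, we use Lawler's procedure [8]. It works upwards in the tree and computes for each node a list of strings of decreasing priority.

- At a leaf, the list consists of its element.
- At a parallel node, merge the lists of the children.
- At a series node, concatenate the lists of the children. As long as two consecutive strings $E,F$ satisfy $\rho(E)<\rho(F)$, replace them by $EF$.

Since $\rho$ is defined only on connected sequences, we verify the procedure. Call $L$ *locally optimal* if no interchange decreases $cx(L)$.

**Proposition 9.** *Let $\rho$ be a priority function for $c$ which takes different values on disjoint strings. Then the procedure is well defined, and the list of the root spells the only locally optimal linear extension.*

**Proof.** Let $L$ be locally optimal; such an extension exists. Suppose that strings $E,F$ inside a node $Q$ are intervals of $L$, in this order, with no element of $Q$ between them. We claim that $\rho(E)<\rho(F)$ forces $EF$ to be a connected interval of $L$.

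The part of $L$ between $E$ and $F$ lies in $U(Q)$. Split it into as few strings $W_1,\dots,W_s$ as possible. Then no relations hold between consecutive $W_i$. If $s\ge1$, or if $E\cup F$ is disconnected, any two consecutive members of $E,W_1,\dots,W_s,F$ can be interchanged. Local optimality then gives $\rho(E)\ge\rho(F)$. This proves the claim.

We show by induction that the strings in each list are intervals of $L$ and occur in the listed order. At a parallel node, arrange the strings of all children as they occur in $L$. By the claim, an increase of priority between neighbours could occur only within one child, which is impossible. So this arrangement is the merged list. At a series node, the claim shows that every replacement produces a string which is an interval of $L$. At the root we obtain $L$ itself. □

**Corollary 10.** *If $g$ is weakly compatible, an optimal linear extension can be found from the decomposition tree with $O(n^2)$ arithmetic operations and evaluations of $g$.*

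**Proof.** Number the elements and replace $c$ by $c+(\epsilon,\epsilon^2,\dots,\epsilon^n)$ for small $\epsilon>0$. In (7), this breaks ties between disjoint strings in favour of the one containing the smallest number. There are $O(n)$ nodes and fewer than $n$ replacements, and each value of a clock needs $O(1)$ evaluations of $g$. □

We turn to the converse. Say that $B(P,g)$ has the *edge property* if the two ends of every edge differ by an interchange. Minors inherit this property. We shall use it in the following form.

(∗) *If an optimal extension $L$ starts with an ideal $I$, and some optimal extension does not, then an interchange leads from $L$ to an optimal extension which does not start with $I$.*

Indeed, the optimal face does not lie in the hyperplane $x(I)=g(I)$, so one of its edges at $L$ leaves this hyperplane.

**Lemma 11.** *Let $B(P,g)$ have the edge property. Let $K$, $K+e$ and $K+f$ be distinct contexts of a series node $Q$. Then $\tau_{K,e}$, $\tau_{K,f}$, $\tau_{K+f,e}$ and $\tau_{K+e,f}$ are proportional.*

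**Proof.** Let $(A,B)$ be a pair at a cut $Q'\oplus Q''$, and put $X=A\cup B$. We work in the minor on $X\,\|\,e\,\|\,f$ with context $K\cup(Q'\setminus A)$. Let $c$ be $0$ on $A$ and $1$ on $B$, and let $c_e=c_f=\gamma\in(0,1)$.

By Lemma 3, in an optimal extension every maximal interval of elements of $B$ directly follows an element of $A$, necessarily the last one. The dual statement holds for $A$. Hence $X$ is an interval. The value of such an extension depends only on the word formed by $X$, $e$ and $f$.

Moving $e$ or $f$ from directly behind $X$ to directly in front of it changes the value by

$$\beta-(\alpha+\beta)\gamma=(\alpha+\beta)(\theta-\gamma),\qquad \theta=\frac{\beta}{\alpha+\beta}\in(0,1). \tag{8}$$

Here $\alpha,\beta$ are given by (3) for the appropriate one of our four functions. Thus $Xef$ and $Xfe$, which always have equal value, are optimal for $\gamma$ near $0$ but not for $\gamma$ near $1$. Take the largest $\gamma$ for which they are optimal. Then a third word is optimal too.

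Apply (∗) to the ideal $X$. Every string lies in $X$ or is a single element, and $X$ must remain an interval. So $eXf$ and $fXe$ are optimal. Since $Xfe$ does not end with $f$, applying (∗) to $eXf$ shows that $efX$ is optimal. By symmetry, so is $feX$.

All six words therefore have the same value, and all four numbers $\theta$ equal $\gamma$. As the pair was arbitrary, Lemma 1 completes the proof. □

**Lemma 12.** *Let $C=\{a,b,z\}\,\|\,\{e,f\}$ with $a<b$, $a<z$, $z\not<b$ and $e<f$, and let $B(C,g)$ have the edge property. For $u\in\{a,b\}$ and $v\in\{e,f\}$, let $\Gamma_{uv}$ be the number* (1) *for the interchange of $u$ and $v$ within the ideal $C-z$. Then*

$$\Gamma_{ae}\Gamma_{bf}=\Gamma_{af}\Gamma_{be}. \tag{9}$$

**Proof.** Put $\theta_v=\Gamma_{bv}/(\Gamma_{av}+\Gamma_{bv})$. We have to show that $\theta_e=\theta_f$. Let $c_a=0$ and $c_b=1$, and let the other weights lie in $(0,1)$. By Lemma 3, $X=ab$ is an interval of every optimal extension. So we need only consider the six shuffles of $Xz$ with $ef$. As in (8), moving $v$ in front of $X$ changes the value by a positive multiple of $\theta_v-c_v$.

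(i) Let $c_e=c_z=\theta_e$. The words $Xzef$, $Xezf$ and $eXzf$ have equal value. They are optimal for small $c_f$, but not for $c_f>\theta_e$. Take the largest $c_f$ for which they are optimal. Then some word not ending with $f$ is optimal too. The only interchange in $Xezf$ which moves $f$ is that of $z$ and $f$. By (∗), $c_f=c_z=\theta_e$. Hence $eXfz$ is optimal, and comparison with $efXz$ gives $\theta_f\ge\theta_e$.

(ii) Let $c_e=\theta_e$ and $c_f=\theta_f$. The words $Xefz$, $eXfz$ and $efXz$ have equal value. They are optimal for small $c_z$, but not for $c_z>\theta_f$. Take the largest $c_z$ for which they are optimal. The only interchange in $eXfz$ which moves $z$ is that of $f$ and $z$. By (∗), $c_z=\theta_f$. Hence $Xezf$ is optimal, and comparison with $Xzef$ gives $\theta_e\ge\theta_f$. □

We write $\mathbf2\|\mathbf2$ for the disjoint union of two chains with two elements each.

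**Theorem 13.** *Let $P\neq\mathbf2\|\mathbf2$ be series–parallel and disconnected, and let $g$ be strictly supermodular. The following are equivalent.*

(a) *$g$ is weakly compatible, i.e., it has the form* (4).

(b) *$B(P,g)$ and $\operatorname{perm}(P)$ have the same faces.*

(c) *Every $c\in\mathbb R^P$ has a priority function.*

(d) *For every $c\in\mathbb R^P$, each locally optimal linear extension is optimal.*

(e) *$B(P,g)$ has the edge property.*

*Only the implication from* (e) *to* (a) *in the proof uses $P\neq\mathbf2\|\mathbf2$.*

**Proof.** Theorem 7 and Proposition 8 show that (a) implies (b) and (c). A nonoptimal vertex has an improving edge, so (e) implies (d).

Given an edge $\{L,L'\}$, choose $c$ so that all linear extensions have different values, $L'$ is the best, and $L$ is the second best. Under (d), $L$ is not locally optimal. The same holds under (c), since a small perturbation makes the priority function injective and Proposition 9 applies. In both cases an interchange leads from $L$ to $L'$. Thus (c) and (d) each imply (e). In particular, $\operatorname{perm}(P)$ has the edge property, and so (b) implies (e).

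It remains to derive (a) from (e). Let $Q$ be a series node and $U=U(Q)$. Fix $e\in U$. Every context $K$ for which $\tau_{K,e}$ is defined arises from the smallest one by adding, one at a time, elements incomparable to $e$. By Lemma 11, the direction of $\tau_{K,e}$ therefore does not depend on $K$. By the same lemma, incomparable elements of $U$ give the same direction. So the direction depends only on the series-prime summand of $U$ which contains $e$. If $U$ is series-prime, we are done.

Otherwise $U$ is connected and has at least two elements. It contains the siblings of $Q$ and all components of $P$ not containing $Q$. Hence $P=Q\,\|\,U$, and $U$ is a series node. Take a cut $U'\oplus U''$, a maximal element $e$ of $U'$ and a minimal element $f$ of $U''$. We must show that $\tau=\tau_{U'-e,e}$ and $\tau'=\tau_{U',f}$ are proportional.

For ideals $S$ and $S+a$ of $Q$, let $\sigma=g_{S+a}-g_S$, a function on $\mathscr I(U)$. Then

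$$\kappa(S,a):=\frac{\tau'(S+a)-\tau'(S)}{\tau(S+a)-\tau(S)}=\frac{\sigma(U'+f)-\sigma(U')}{\sigma(U')-\sigma(U'-e)}.$$

We have to show that $\kappa$ is constant. By the argument above, with $Q$ and $U$ exchanged, $\kappa(S,a)$ depends only on the child of $Q$ which contains $a$.

So take a cut $Q'\oplus Q''$, a maximal element $a$ of $Q'$ and a minimal element $b$ of $Q''$. The required equation $\kappa(Q'-a,a)=\kappa(Q',b)$ is (9) for the minor on $\{a,b,e,f\}$. It is invariant under duality and under exchanging $Q$ and $U$. Since $P\neq\mathbf2\|\mathbf2$, we may therefore assume $|Q''|\ge2$. Let $z$ be a minimal element of $Q''-b$. Lemma 12, applied to the minor on $\{a,b,z,e,f\}$, gives (9). □

The exception is necessary. For $P=\mathbf2\|\mathbf2$, with chains $a<b$ and $e<f$, weak compatibility amounts to (9). But (b) holds for every $g$. Indeed, the weights $(c_a,c_b,c_e,c_f)=(0,1,\theta_e,\theta_f)$ define the face of all extensions in which $ab$ is an interval. The same works for $ef$, and Lemma 4(i) applies.

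## 6. Base polytopes of forests

A poset is a *forest* if the elements below any given element form a chain. Forests are series–parallel. In this section $g$ need not be weakly compatible, so we have no list of the facets of $B(P,g)$. Nevertheless, each of them lies within a facet of the permutahedron.

**Lemma 14.** *Let $P$ be a disconnected forest. Then every proper face of $B(P,g)$ is contained in a proper face of $\operatorname{perm}(P)$.*

**Proof.** A nonempty proper face consists of the optimal extensions for some nonconstant $c$. Let $T$ be the set of elements of maximum weight. If $T$ is an ideal, Lemma 3 shows that every optimal extension starts with $T$, and we are done.

Otherwise some $a\notin T$ is covered by an element of $T$. Put

$$B=\{b>a:\ y\in T\text{ for all }y\text{ with }a<y\le b\}.$$

Let $L$ be optimal and $b\in B$. Let $R$ be the maximal interval of $L$ inside $T$ which contains $b$. Since $a$ precedes $R$, some element $p\notin T$ directly precedes $R$. By Lemma 3, $p<b$. The elements below $b$ form a chain, so $p\le a$. As $a$ does not come after $p$ in $L$, we get $p=a$.

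Thus $R$ is the same for all $b\in B$, and $B\subseteq R$. Conversely, let $b'\in R$. Then $b'>a$ by Lemma 3, and every $y$ with $a<y\le b'$ lies in $R$. Hence $R=B$.

So the connected convex set $B+a$ is an interval of every optimal extension. By Lemma 6, the extensions with this property form a face of $\operatorname{perm}(P)$. It is proper, since an element of another component can be placed directly after $a$. □

**Theorem 15.** *Let $P$ be a disconnected forest with $n$ elements, and let $g$ be strictly supermodular. For every $i$, the polytope $B(P,g)$ has at least as many $i$-dimensional faces as $\operatorname{perm}(P)$.*

*If equality holds for one $i$ with $1\le i\le n-2$, the two polytopes have the same faces. They have the same faces if and only if $g$ is weakly compatible or $P=\mathbf2\|\mathbf2$.*

**Proof.** Choose a linear extension $e_1\dots e_n$ whose last two elements lie in different components. For $0\le j\le n-2$, let $H_j$ be the set of extensions which begin with $e_1\dots e_{n-1-j}$. The remaining $j+1$ elements form a singleton or a disconnected poset. By Lemma 2, $H_j$ is a $j$-dimensional face of both polytopes. So they have a common flag.

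By Lemma 14, we can apply Lemma 4(ii) to $\Sigma=B(P,g)$ and $\Pi=\operatorname{perm}(P)$. Every $i$-dimensional face $H$ of $\Pi$ lies in a flag. It therefore equals $\overline G$ for some $i$-dimensional face $G$ of $\Sigma$. This proves the inequality.

Suppose that equality holds for $i$. Then $G\mapsto\overline G$ is a bijection between the $i$-dimensional faces of $\Sigma$ and those of $\Pi$. Let $H=\overline G$ be such a face and let $L\in H$. Take a flag of $\Pi$ through $\{L\}$ and $H$. A flag of $\Sigma$ which is mapped onto it must contain $\{L\}$ and $G$. Hence $L\in G$, and so $G=H$.

Thus the polytopes have the same $i$-dimensional faces. Each edge of $\Sigma$ is the intersection of the $i$-dimensional faces containing it, and is therefore an edge of $\Pi$. So $\Sigma$ has the edge property. The remaining claims follow from Theorem 13 and the remark after it. □

The inequality also holds for connected forests, since deleting the root only removes a constant coordinate. By duality, the theorem holds for forests with the reverse orientation as well.

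## 7. Remarks and open questions

We return to the example of the introduction, $P=(a\oplus b)\,\|\,e\,\|\,f$. Eight facets come from ideals and are present for every $g$. The ninth facet of the permutahedron is the hexagon on which $ab$ is an interval. For $g(I)=|I|^3$, the functions $\tau_{\emptyset,e}$ and $\tau_{\{f\},e}$ have the increments $(6,12)$ and $(12,18)$, so $g$ is not weakly compatible. The hexagon breaks into a quadrangle and two triangles. They are optimal for $(c_a,c_b)=(0,1)$ and $(c_e,c_f)=(\frac58,\frac58)$, $(\frac23,\frac35)$ and $(\frac35,\frac23)$, respectively.

Exponential costs fit into our setting. For $g(I)=\lambda^{w(I)}-1$ with $\lambda>1$ and positive weights $w$, all functions $g_K$ on a node are multiples of each other. But weak compatibility goes well beyond the linear and exponential cases. Suppose that a component $Q$ of $P$ consists of a root below $k$ incomparable elements. By Proposition 5, every normalized strictly increasing function on $\mathscr I(Q)$ occurs as its clock. This gives $2^k-1$ free parameters, whereas the clocks of $w$-compatible functions have $k$.

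Two questions remain. First, we do not know whether Theorem 15 holds for all series–parallel posets. Lemma 14 is the only step which uses the forest structure, and its proof needs unique lower covers. Second, conditions (b)–(e) of Theorem 13 make sense for every poset. It would be interesting to know which functions satisfy them when $P$ is not series–parallel.
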